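# Four Observations per Predictor: A Sharp Design Condition for Credible Sets under Ordered Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variable selection can be carried out by integrating out the regression coefficients and the noise variance, then maximizing the marginal likelihood over ordered prior precisions. We ask for which designs the resulting posterior reports its own error correctly. For well-conditioned designs with $p/n$ bounded away from one, we give a necessary and sufficient condition. If an explicit margin of the design stays positive, the credible balls at all stationary points cover every coefficient vector after a constant inflation. If the margin vanishes, a detectable signal is counted as noise, and coverage tends to zero under every constant inflation, even at the global optimum. For independent Gaussian predictors, the balls are honest exactly when $\lim n/p>4$. For Toeplitz correlation $0.5$, the threshold is about $6.08$. We also prove an oracle bound on the radius, and show that fixing the noise variance at its least-squares estimate removes the threshold.

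## 1 Introduction

We consider the conjugate regression model
$$
y\mid\theta,\sigma^2\sim \mathrm N(X\theta,\sigma^2I_n),\qquad \theta\mid\sigma^2,D\sim \mathrm N(0,\sigma^2D^{-1}),\qquad \sigma^2\sim\mathrm{IG}(a_0,b_0),
\tag{1}
$$
with $X=[x_1,\dots,x_p]$ and $D=\operatorname{diag}(d_1,\dots,d_p)$. Duan (2026) estimates $D$ from the likelihood with both $\theta$ and $\sigma^2$ integrated out, and induces structured sparsity through constraints such as $d_1\le\dots\le d_p$. That article studies the optimization problem. It motivates the double integration by uncertainty quantification, but leaves the validity of the reported uncertainty unexamined.

Integrating out $\sigma^2$ lets the likelihood choose whether to attribute variation in $y$ to signal or to noise. With correlated predictors, some signals may look more like noise than like a draw from any ordered prior. In this article, we determine exactly which designs admit such signals, and show that they are the only obstruction to uniform coverage, or *honesty*. The results hold at all stationary points simultaneously, so they need no assumption on the optimization landscape.

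Three groups of literature are closest to this question. The first concerns monotone shrinkage. For orthonormal designs and known variance, Ma, Foster and Stine (2015) show that the ordered marginal likelihood estimate minimizes Stein's unbiased risk estimate, and they derive oracle risk bounds. Beran and Dümbgen (1998) use risk estimates to build confidence balls around monotone shrinkage estimators. We borrow the link to Stein's (1981) identity from these works. For correlated designs there is no explicit solution, and we work from the first-order conditions alone.

The second group studies the coverage of empirical Bayes credible sets. Its positive results for the marginal likelihood restrict the true parameter, typically by a polished tail condition (Szabó, van der Vaart and van Zanten, 2015a; Sniekers and van der Vaart, 2015). Szabó et al. (2015b) show that marginal likelihood tuning can fail even where honest adaptive sets exist, and replace it with risk estimation. Belitser and Nurushev (2019) obtain unrestricted coverage with a separately constructed radius. We keep the posterior's own radius and allow every $\theta$. Our condition involves only the observed design, and it is necessary as well as sufficient.

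The third group concerns evidence maximization (MacKay, 1992; Tipping, 2001). Xiao and Slock (2026) analyze regular branches of stationary points in large systems, without order constraints. Grozavescu and Girolami (2026) study how noise estimation can hide a misspecified basis. In our setting, the linear model is correctly specified.

## 2 Marginal likelihood and coverage

### 2.1 Stationary points and credible balls

We use the variances $\gamma_j=1/d_j$, allowing exact exclusion of a variable, so that
$$
\gamma\in\mathcal C=\{\gamma_1\ge\dots\ge\gamma_p\ge0\}.
$$
Put $\Gamma=\operatorname{diag}(\gamma)$, $\nu=n+2a_0$, and
$$
\Sigma=I+X\Gamma X^\top,\quad H=I-\Sigma^{-1},\quad T=\operatorname{tr}H,\quad r=(I-H)y,\quad \hat\sigma^2=\frac{2b_0+y^\top\Sigma^{-1}y}{\nu}.
$$
Up to a constant, the negative log marginal likelihood is
$$
f(\gamma)=\tfrac12\log|\Sigma|+\tfrac\nu2\log\hat\sigma^2 .
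$$
Let $\mathcal S$ be its set of stationary points on $\mathcal C$. The minimum is attained because $f\to\infty$ as $\gamma_1\to\infty$, so $\mathcal S$ is nonempty.

With $K_j=x_j^\top\Sigma^{-1}x_j$, we have $2\,\partial f/\partial\gamma_j=K_j-(x_j^\top r)^2/\hat\sigma^2$. Hence $\gamma\in\mathcal S$ exactly when, for every $k$,
$$
\sum_{j\le k}(x_j^\top r)^2\le\hat\sigma^2\sum_{j\le k}K_j,\qquad\text{with equality if }\gamma_k>\gamma_{k+1},
\tag{2}
$$
where $\gamma_{p+1}=0$. Summing (2) with weights $\gamma_k-\gamma_{k+1}$ gives identities of the type in MacKay (1992):
$$
y^\top H(I-H)y=\hat\sigma^2T,\qquad(\nu-T)\hat\sigma^2=2b_0+\|r\|^2 .
\tag{3}
$$

Given $\gamma$, the posterior of $X\theta$ is multivariate $t_\nu$ with center $Hy$ and scale matrix $\hat\sigma^2H$. We define the posterior spread, the actual error, and the inflated credible ball by
$$
R=\hat\sigma^2T,\qquad \ell=\|Hy-X\theta\|^2,\qquad B_L(\gamma)=\{\vartheta:\|X\vartheta-Hy\|^2\le LR\}.
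$$
Any fixed posterior quantile of $\|X\vartheta-Hy\|^2$ lies between two constant multiples of $R$. Using a quantile in place of $R$ would therefore only change $L$.

We consider sequences of problems satisfying the following conditions, with fixed positive constants $a_0,b_0,\kappa,\eta,\sigma_0$.

- **(C1)** The columns have unit length, and the eigenvalues of $G=X^\top X$ lie in $[1/\kappa,\kappa]$.
- **(C2)** $p\to\infty$ and $p\le(1-\eta)n$.
- **(C3)** $y\sim\mathrm N(X\theta,\sigma^2I)$, with $\theta\in\mathbb R^p$ arbitrary and $\sigma\ge\sigma_0$.

In particular, $\theta$ need not respect the ordering in the prior.

### 2.2 A necessary and sufficient condition on the design

For $0\le k\le p$, let $P_k=\sum_{j\le k}x_jx_j^\top$ and $M_k=P_k-(k/n)I$. We define the *margin* of the design as
$$
m(X)=\min_{v\in\operatorname{col}(X),\ \|v\|=1}\ \max_{0\le k\le p}\Big\{\sum_{j\le k}(x_j^\top v)^2-\frac kn\Big\}.
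$$
The expression in braces is $v^\top M_kv$. It vanishes at $k=0$, so $m(X)\ge0$.

**Theorem 1.** *Assume (C1)–(C3).*

*(i) If $\liminf m(X)>0$, then for every $\alpha>0$ there is a finite $L$ such that*
$$
\liminf_{p\to\infty}\ \inf_{\theta,\sigma}\ \Pr\{\theta\in B_L(\gamma)\text{ for all }\gamma\in\mathcal S\}\ge1-\alpha .
$$

*(ii) If $m(X)\to0$, then for each $\sigma\ge\sigma_0$ there are coefficient vectors with $\|X\theta\|^2=\sigma^2p^{3/4}$ such that, for every finite $L$,*
$$
\Pr\{\theta\in B_L(\gamma)\text{ for some }\gamma\in\mathcal S\}\to0 .
$$

Applying (ii) along a subsequence shows that the condition in (i) is necessary.

**Remark 1.** A uniformly random direction in $\mathbb R^n$ has $\mathbb E\,v^\top P_kv=k/n$. A positive margin thus says that every possible signal correlates more strongly than noise with some initial segment of the predictors. Taking $k=p$ gives
$$
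m(X)\ge\lambda_{\min}(G)-p/n .
\tag{4}
$$
The signals missed in (ii) are detected by the ordinary $F$-test with power tending to one.

**Remark 2.** The margin depends on the ordering as well as the spectrum. Let $n=2p$, and let the columns be orthonormal except for one pair with inner product $0.9$. If this pair comes first, the choices $k=2$ and $k=p$ give $m(X)\ge0.05-2/n$. If it comes last, the normalized difference of the two columns gives $m(X)=0$. Moving one pair of predictors therefore turns an honest procedure into one with limiting worst-case coverage zero.

### 2.3 Size of the balls

Coverage is useful only if the balls are small. We compare them with the risks of the nested least-squares fits,
$$
\Delta_k=\sigma^2k+\operatorname{dist}^2\{X\theta,\operatorname{span}(x_1,\dots,x_k)\}.
$$

**Theorem 2.** *Assume (C1)–(C3). There are constants $c_0,C>0$, and for every $\alpha>0$ a constant $C_\alpha$, such that*
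$$
\liminf_{p\to\infty}\ \inf_{\theta,\sigma}\ \Pr\Big\{\sup_{\gamma\in\mathcal S}(R+\ell)\le C\min_{0\le k\le\min(p,c_0n)}\Delta_k+C_\alpha\sigma^2\sqrt p\Big\}\ge1-\alpha .
$$
*If $\liminf\{\lambda_{\min}(G)-p/n\}>0$, the minimum may be taken over all $0\le k\le p$.*

**Remark 3.** Even with $\sigma$ known, a ball that is honest over $\mathbb R^p$ cannot have squared radius of smaller order than $\sigma^2\sqrt p$ (Li, 1989; Baraud, 2004). Under a positive margin, the posterior produces this unavoidable term by itself. It comes from chance fluctuations in the partial sums (2), which keep many null variances slightly positive.

### 2.4 Restoring coverage via a fixed variance estimate

We can trace the failure in Theorem 1(ii) to the treatment of $\sigma^2$. Let $\Pi_X$ be the projection onto $\operatorname{col}(X)$, and put
$$
\tilde\sigma^2=\frac{\|(I-\Pi_X)y\|^2}{n-p},\qquad \tilde f(\gamma)=\frac12\log|\Sigma|+\frac{y^\top\Sigma^{-1}y}{2\tilde\sigma^2}.
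$$

**Theorem 3.** *Assume (C1)–(C3). Let $\mathcal S$ now be the set of stationary points of $\tilde f$ on $\mathcal C$, and let $R=\tilde\sigma^2T$. Then, whatever the margin, the conclusion of Theorem 1(i) holds. So does that of Theorem 2, with the minimum over all $0\le k\le p$.*

Honest adaptive balls therefore exist for every design in the class. The margin condition is the cost of integrating out the noise variance in (1).

## 3 Application to Gaussian designs

We now compute the margin for independent and Toeplitz predictors, the two covariance structures in the simulations of Duan (2026). Let $\Psi_{jk}=\rho^{|j-k|}$ with $0\le\rho<1$. Let $U$ be the $n\times p$ corner of an infinite array of independent standard normal variables, independent of the noise. We obtain $X$ by scaling the columns of $U\Psi^{1/2}$ to unit length. Coverage is conditional on $X$.

Suppose $p/n\to c\in(0,1)$. Put $t_0=(1-\rho)/(1+\rho)$ and $J(s)=\{(1-st_0)(1-s/t_0)\}^{-1/2}$, and define
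$$
\lambda_-=\max_{0<s<t_0}s\{1-cJ(s)\},\qquad N(\rho)=\min_{0<s<t_0}\Big\{\frac1s+J(s)\Big\}.
$$

**Theorem 4.** *Almost surely, $m(X)\to\max(\lambda_--c,0)$, and the following hold.*

*(i) If $\lim n/p>N(\rho)$, the conclusion of Theorem 1(i) holds, as does that of Theorem 2 with unrestricted $k$. However, the worst-case coverage tends to zero for every $L<(1-c)/(\lambda_--c)$.*

*(ii) If $\lim n/p\le N(\rho)$, the conclusion of Theorem 1(ii) holds.*

**Remark 4.** For independent predictors,
$$
N(0)=\min_{0<s<1}\Big\{\frac1s+\frac1{1-s}\Big\}=4,\qquad \lambda_--c=1-2\sqrt c .
$$
The required inflation thus diverges as $n/p$ decreases to $4$. For $\rho=0.5$, the minimum is near $s=0.258$, and $N(0.5)\approx6.08$.

## 4 Discussion

For ordered shrinkage, uniform coverage is decided by the design. With a positive margin, any stationary point will do. With a vanishing margin, finding the global optimum does not help. Bound (4) gives a check that needs one eigenvalue, and Theorem 3 gives an alternative when the check fails.

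Our results concern a total order, the prediction norm, and $p/n$ bounded away from one. They do not cover $p\ge n$, and we have not determined the smallest valid $L$. It would be interesting to know whether the threshold persists when $\gamma$ receives a hyperprior and is also integrated out.

## Appendix A: Proof

After dividing $y$ by $\sigma$, we may assume $\sigma=1$. This replaces $b_0$ by a number at most $b_0/\sigma_0^2$. Write
$$
\mu=X\theta,\qquad y=\mu+\varepsilon,\qquad e=Hy-\mu,
$$
so that $\ell=\|e\|^2$ and $r=\varepsilon-e$. Constants $C$ do not depend on $n,p,\theta,\sigma$ or $\gamma$, and $p$ is taken sufficiently large.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a fixed matrix $B$, with probability at least $1-2\exp(-z)$,
$$
|\varepsilon^\top B\varepsilon-\operatorname{tr}B|\le C(\|B\|_F\sqrt z+\|B\|z).
$$

### A.1 Preliminary lemmas

For fixed $\gamma$, we have $\mathbb E\,\varepsilon^\top Pe=\operatorname{tr}(PH)$. The first lemma makes this uniform over $\mathcal C$.

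**Lemma 1.** *Let $X$ have at most $p$ columns and Gram eigenvalues in $[1/\kappa,\kappa]$. Fix $\mu$ and at most $p+1$ symmetric matrices $P$ of norm at most $\kappa$, including $I$. With probability tending to one, uniformly in these choices, all $\gamma\in\mathcal C$ and all these $P$ satisfy*
$$
|\varepsilon^\top Pe-\operatorname{tr}(PH)|\le Cp^{-1/6}(\log p)^2\,(T+\ell+A+\sqrt p),\qquad A=y^\top H(I-H)y .
$$

*Proof.* Let $\delta=p^{-1/6}$. Define $\bar\gamma_j=0$ if $\gamma_j<p^{-2}$ and $\bar\gamma_j=\infty$ if $\gamma_j>p^2$. Otherwise round $\gamma_j$ up to an integer power of $1+\delta$. Let $\bar H$, $\bar T$, $\bar e$ correspond to $\bar\gamma$, taking the limit as the infinite entries grow together. The vector $\bar\gamma$ is monotone with values in a fixed set of size $O(\delta^{-1}\log p)$. Hence there are at most $\exp(C\delta^{-1}\log^2p)$ matrices $\bar H$.

Before taking the limit, the identity $\bar H-H=\bar\Sigma^{-1}(\bar\Sigma-\Sigma)\Sigma^{-1}$ gives $u^\top(\bar H-H)w=\sum_{j:\gamma_j>0}\alpha_j\beta_j$, where
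$$
\alpha_j=\gamma_j^{-1/2}(\bar\gamma_j-\gamma_j)\,x_j^\top\bar\Sigma^{-1}u,\qquad\beta_j=\gamma_j^{1/2}x_j^\top\Sigma^{-1}w .
$$
Here $\sum\beta_j^2=w^\top H(I-H)w$. We bound $\sum\alpha_j^2$ over the three ranges.

- In the middle range, $|\alpha_j|\le\delta\bar\gamma_j^{1/2}|x_j^\top\bar\Sigma^{-1}u|$. The sum is at most $\delta^2u^\top\bar Hu$.
- In the lower range, $|\alpha_j|\le p^{-1}|x_j^\top\bar\Sigma^{-1}u|$. The sum is at most $\kappa p^{-2}\|\Pi_Xu\|^2$.
- In the upper range, $|\alpha_j|\le p^{-1}|\bar\gamma_jx_j^\top\bar\Sigma^{-1}u|$. Since $X\bar\Gamma X^\top\bar\Sigma^{-1}u=\bar Hu$, the sum is again at most $\kappa p^{-2}\|\Pi_Xu\|^2$.

Therefore, also in the limit,
$$
|u^\top(\bar H-H)w|\le C\{\delta(u^\top\bar Hu)^{1/2}+p^{-1}\|\Pi_Xu\|\}\{w^\top H(I-H)w\}^{1/2}.
\tag{5}
$$
Take $w$ standard normal and $u=Pw$, and average over $w$. This gives $|\operatorname{tr}P(\bar H-H)|\le C\{\delta(T\bar T)^{1/2}+1\}$. The case $P=I$ shows $\bar T\le2T+C$, and so
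$$
|\operatorname{tr}P(\bar H-H)|\le C(\delta T+1).
\tag{6}
$$

Let $z$ be a large constant multiple of $\delta^{-1}\log^2p$. By Hanson–Wright, Gaussian tail bounds and a union bound, with probability tending to one all $\bar H$ and $P$ satisfy
$$
\begin{aligned}
|\varepsilon^\top P\bar H\varepsilon-\operatorname{tr}P\bar H|&\le C(\sqrt{\bar Tz}+z),&\varepsilon^\top P\bar HP\varepsilon&\le C(\bar T+z),\\
|\varepsilon^\top P(I-\bar H)\mu|&\le C\sqrt z\,\|(I-\bar H)\mu\|,&\|\Pi_XP\varepsilon\|^2&\le Cp .
\end{aligned}
$$
By (5), $\|\bar e-e\|\le C\sqrt A$. Since $(I-\bar H)\mu=\bar H\varepsilon-\bar e$, it follows that
$$
|\varepsilon^\top P\bar e-\operatorname{tr}P\bar H|\le C\sqrt z\,(T+\ell+A+z)^{1/2}\le C\delta(T+\ell+A)+Cz/\delta .
$$
Applying (5) with $u=P\varepsilon$ and $w=y$ gives $|\varepsilon^\top P(\bar e-e)|\le C\delta(T+A+z)$. We add these two bounds to (6), and note that $z/\delta\le C\delta\sqrt p\log^2p$. $\square$

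When $\mu=0$, we have $\ell+A=\varepsilon^\top H\varepsilon$. Lemma 1 with $P=I$ then yields, uniformly on $\mathcal C$,
$$
\varepsilon^\top H\varepsilon=T+o(T+\sqrt p).
\tag{7}
$$

Next define
$$
Y_k=\varepsilon^\top P_k\varepsilon-k,\qquad Z_k=\varepsilon^\top M_k\varepsilon=Y_k-\tfrac kn(\|\varepsilon\|^2-n),\qquad Z^*=\max_k|Z_k| .
$$
Since $\|P_l-P_k\|_F^2\le\kappa|l-k|$, we have $\mathbb E(Y_l-Y_k)^4\le C(l-k)^2$. Splitting $\{1,\dots,k\}$ into dyadic intervals gives
$$
\mathbb E\max_k|Y_k|\le C\sum_{i\ge0}\{2^i(p2^{-i})^2\}^{1/4}\le C\sqrt p .
$$
Thus $Z^*=O_P(\sqrt p)$.

From now on we work on the event where Lemma 1 holds for $I,P_1,\dots,P_p$, where (7) holds, and where
$$
|\|\varepsilon\|^2-n|\le\sqrt n\log p,\qquad\|\Pi_X\varepsilon\|^2\le p+\sqrt p\log p,\qquad Z^*\le\sqrt p\log p .
$$
Its probability tends to one uniformly in $\theta$. All $o(\cdot)$ terms below are uniform on this event and over $\gamma\in\mathcal S$. Put
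$$
Q=T+R+\ell+\sqrt p,\qquad\hat k=\#\{j:\gamma_j>0\}.
$$

**Lemma 2.** *Every $\gamma\in\mathcal S$ satisfies $T\le CR$, $R\le C(T+\ell)$, and*
$$
(n-T)(\hat\sigma^2-1)=\|\varepsilon\|^2-n+\ell-T+o(Q).
\tag{8}
$$
*For all $0\le k\le p$,*
$$
Z_k+e^\top M_ke\le(2-\hat\sigma^2)\operatorname{tr}(M_kH)+o(Q),
\tag{9}
$$
*with equality up to $o(Q)$ at $k=\hat k$. Moreover,*
$$
\operatorname{tr}(P_{\hat k}H)\ge T,\qquad\operatorname{tr}(M_{\hat k}H)\ge(1-p/n)T .
\tag{10}
$$

*Proof.* We have $\nu\hat\sigma^2\ge\|(I-\Pi_X)\varepsilon\|^2\ge\eta n/2$. By (3) and $T\le p$, also $\hat\sigma^2\le C(1+\ell/n)$. These give the first two claims.

By (3), $A=R$, so the error in Lemma 1 is $o(Q)$. Hence $\|r\|^2=\|\varepsilon\|^2-2T+\ell+o(Q)$. Since $b_0+a_0\hat\sigma^2=o(Q)$, identity (3) becomes
$$
n\hat\sigma^2=\|\varepsilon\|^2+\ell-(2-\hat\sigma^2)T+o(Q),
\tag{11}
$$
which is (8). Next substitute $r=\varepsilon-e$ and $\sum_{j\le k}K_j=k-\operatorname{tr}(P_kH)$ into (2). Lemma 1 gives
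$$
\varepsilon^\top P_k\varepsilon-k\hat\sigma^2+e^\top P_ke\le(2-\hat\sigma^2)\operatorname{tr}(P_kH)+o(Q),
\tag{12}
$$
with equality at $\hat k$. Replacing $k\hat\sigma^2$ by $k/n$ times (11) proves (9).

Finally, $\Sigma\succeq I+\gamma_jx_jx_j^\top$ implies $K_j\le1/(1+\gamma_j)$. Thus $x_j^\top Hx_j=1-K_j\ge\gamma_jK_j$. Summing over $j\le\hat k$ and using $\sum_j\gamma_jK_j=T$ proves (10). $\square$

We also need to remove an initial segment of the predictors. For a given $k$, let $\Pi$ be the projection onto $\operatorname{span}(x_1,\dots,x_k)^\perp$, and let $X'=\Pi X_{>k}$. The Gram matrix of $X'$ is a Schur complement of $G$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Define $\Sigma',H',T'$ from $X'$ and $(\gamma_j)_{j>k}$. In the formula
$$
u^\top\Sigma^{-1}u=\min_\beta\Big\{\|u-X\beta\|^2+\sum_j\beta_j^2/\gamma_j\Big\},
$$
where $\beta_j=0$ if $\gamma_j=0$, dropping the first $k$ penalties gives
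$$
\Sigma^{-1}\succeq\Pi-H'.
\tag{13}
$$

**Lemma 3.** *Let $v\in\operatorname{col}(X)$ be a sequence of unit vectors with $\max_kv^\top M_kv\le m_0+o(1)$, and with $v^\top P_kv\to0$ whenever $k=o(p)$. Let $E=p^{3/4}$ and $\mu=\sqrt E\,v$. Then, uniformly over $\mathcal S$,*
$$
\ell=\{1+o(1)\}E,\qquad R\le\frac{m_0+o(1)}{1-p/n}\,E .
$$

*Proof.* Put $q=y^\top Hy$ and $F=\|Hy\|^2$. Since $E=o(p)$, we have $\|y\|^2=n+o(n)$ and $q\le\|\Pi_Xy\|^2\le p+o(p)$. Thus $\hat\sigma^2=1-q/n+o(1)$, and (3) gives
$$
F=q-\hat\sigma^2T=(q-T)(1-q/n)+q^2/n+o(T).
$$
By Cauchy–Schwarz, $q^2\le\{p+o(p)\}F$. With (C2) and (7), this yields
$$
F\le C|q-T|+o(T),\qquad|q-T|\le2(\varepsilon^\top H\varepsilon\;\mu^\top H\mu)^{1/2}+\mu^\top H\mu+o(T+\sqrt p).
\tag{14}
$$

We apply (14) twice. First, the bound $\mu^\top H\mu\le E$ shows successively that $q-T$, $F$, $q$ and $T$ are $o(p)$. In particular, $\hat\sigma^2=1+o(1)$.

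Now choose a deterministic $k=o(p)$ with $T=o(k)$. Since $\Sigma\succeq I+\gamma_kP_k$, we have $T\ge k\gamma_k/(\kappa+\gamma_k)$, so $\gamma_k=o(1)$. By (13),
$$
H\preceq(I-\Pi)+H'\preceq\kappa P_k+\kappa\gamma_kI .
$$
Hence $\mu^\top H\mu=o(E)$, and a second use of (14) gives $F=o(T+E)$.

As $e=Hy-\mu$, it follows that $Q\le C(T+E)$ and
$$
\ell=E+o(T+E),\qquad e^\top M_{\hat k}e=\mu^\top M_{\hat k}\mu+o(T+E).
$$
The equality in (9), together with (10) and $Z^*=o(E)$, now gives $(1-p/n)T\le m_0E+o(T+E)$. Thus $T=O(E)$, and both claims follow. $\square$

### A.2 Proof of Theorem 1

**Part (ii).** Let $v$ attain the minimum defining $m(X)$. Then $v^\top P_kv\le k/n+m(X)$, so Lemma 3 applies with $m_0=0$. Hence $\sup_{\mathcal S}R/\ell\to0$ in probability.

**Part (i).** We show that a failure of coverage forces an unlikely event for the noise alone.

*1. Consequence of a failure.* The trace term in (9) is at most $\kappa(2T+R)\le CR$ in absolute value. Since $e\in\operatorname{col}(X)$, maximizing over $k$ gives
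$$
m(X)\,\ell\le Z^*+CR+o(Q).
$$
From here, $C$ may depend on $\liminf m(X)$. Choose $\Lambda\ge1$ so that, with probability at least $1-\alpha/2$,
$$
Z^*\le\Lambda\sqrt p,\qquad|\|\varepsilon\|^2-n|\le\Lambda\sqrt n .
$$
Suppose these bounds hold and $\ell>LR$ at some stationary point. For large $L$, we obtain $\ell\le Q\le C\Lambda\sqrt p$, and hence $R\le C\Lambda\sqrt p/L$. Using $e^\top M_ke\ge-(k/n)\ell$ in (9) then gives
$$
Y_k\le C\Lambda\Big(\frac kp+\frac1L\Big)\sqrt p+o(\sqrt p)\qquad\text{for all }k .
\tag{15}
$$
This event does not involve $\theta$ or $\gamma$.

*2. Probability of (15).* Fix an integer $i_0$ with $\Phi(1)^{i_0}\le\alpha/4$, where $\Phi$ is the standard normal distribution function. For $\zeta\in(0,1)$ and $1\le i\le i_0$, let
$$
k_i=\lceil\zeta^ip\rceil,\qquad W_i=Y_{k_i}/\operatorname{sd}(Y_{k_i}).
$$
We have $\operatorname{Var}Y_k=2\operatorname{tr}P_k^2\ge2k$ and $0\le\operatorname{Cov}(Y_k,Y_l)\le2\kappa\min(k,l)$. Distinct $W_i$ therefore have correlations in $[0,\kappa\sqrt\zeta+o(1)]$.

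Every linear combination of the $W_i$ is a centered Gaussian quadratic form with bounded Frobenius norm and operator norm $O(p^{-1/2})$. Its cumulants of order three and higher tend to zero, so every subsequential limit of $(W_i)$ is Gaussian. We can thus fix $\zeta$ so small that
$$
\limsup\Pr(\max_iW_i\le1)\le\alpha/2 .
$$
On the other hand, (15) implies
$$
\max_iW_i\le C\Lambda(\sqrt\zeta+\zeta^{-i_0/2}/L)+o(1).
$$
This is below one if we first decrease $\zeta$ and then increase $L$. The limiting probability of failure is therefore at most $\alpha$. $\square$

### A.3 Proof of Theorem 2

Let $k$ attain the minimum in the theorem, and use the notation of (13). Then $\Delta:=\Delta_k=k+\|\Pi\mu\|^2$. We add to our event the bound (7) for $X'$, together with
$$
\|(I-\Pi)\varepsilon\|^2\le2k+\log^2p,\qquad|\varepsilon^\top\Pi\mu|\le\|\Pi\mu\|\log p .
$$
Since $k$ is deterministic, the probability still tends to one uniformly.

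*1. Removing the first $k$ predictors.* By (2), $\|(I-\Pi)r\|^2\le\kappa\,r^\top P_kr\le\kappa\hat\sigma^2k$. Let $u\in\operatorname{col}(X')$ solve $X'^\top u=X_{>k}^\top(I-\Pi)r$, so that $\|u\|^2\le C\hat\sigma^2k$. The vector $r'=\Pi r+u$ satisfies $X'^\top r'=X_{>k}^\top r$. Applying $\Pi$ to $y=r+X\Gamma X^\top r$ gives $\Pi y+u=\Sigma'r'$, that is,
$$
r'=(I-H')(\Pi\varepsilon+w),\qquad w=\Pi\mu+u .
\tag{16}
$$
In particular, $\|r\|\le\|\varepsilon\|+\|\Pi\mu\|+C\hat\sigma\sqrt k$. By (3),
$$
\eta n\hat\sigma^2\le C(n+\Delta)+C_1\hat\sigma^2k .
$$
Take $c_0=\eta/(2C_1)$. Then $\hat\sigma^2\le C(1+\Delta/n)$, and so
$$
\|(I-\Pi)r\|^2+\|u\|^2+\|w\|^2\le C\Delta .
\tag{17}
$$

This is the only use of $k\le c_0n$. If instead $\lambda_{\min}(G)-p/n\ge g>0$, then $\operatorname{tr}(M_pH)\ge0$, and (9) at $p$ gives $g\ell\le Cp+o(\ell)$. Hence $\hat\sigma^2\le C$, and (17) holds for any $k$.

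*2. Bounding the error.* Let $S_j=\sum_{i\le j}\{\hat\sigma^2K_i-(x_i^\top r)^2\}$. By (2), $S_j\ge0$ and $(\gamma_j-\gamma_{j+1})S_j=0$. Summation by parts gives
$$
\sum_{j>k}\gamma_j\{\hat\sigma^2K_j-(x_j^\top r)^2\}=-\gamma_{k+1}S_k\le0 .
$$
By (13), $T'\le\sum_{j>k}\gamma_jK_j\le T$. Put $q=\varepsilon^\top H'\varepsilon$ and $F=\|H'\varepsilon\|^2$, so that $q=T'+o(Q)$ by (7). Using (16) and (17),
$$
\hat\sigma^2T'\le r'^\top(\Sigma'-I)r'\le q-F+C\sqrt{F\Delta}+C\Delta .
\tag{18}
$$

For a matching lower bound, (13) gives
$$
\nu\hat\sigma^2\ge y^\top(\Pi-H')y\ge n-o(n)-q-2\sqrt{F\Delta}-C\Delta .
$$
Multiply by $T'/\nu\le1$. Since $q\le n$ and $q^2\le F\|\Pi_X\varepsilon\|^2$, we have
$$
T'q/\nu\le q^2/n+o(Q)\le(1-\eta/2)F+o(Q).
$$
Therefore
$$
\hat\sigma^2T'\ge q-(1-\eta/2)F-2\sqrt{F\Delta}-C\Delta-o(Q).
\tag{19}
$$
Comparing (18) and (19) gives $F\le C\Delta+o(Q)$. By (16),
$$
e=(I-\Pi)(\varepsilon-r)+H'\varepsilon-(I-H')w+u .
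$$
Hence $\ell\le C\Delta+o(Q)$.

*3. Bounding the spread.* If $\hat\sigma^2\le3/2$, the equality in (9) and (10) give $\eta T/2\le Z^*+\kappa\ell+o(Q)$. If $\hat\sigma^2>3/2$, then (8) gives $T\le n\le C\ell+o(Q)$. In both cases, $R\le C(T+\ell)$ yields
$$
Q\le C(\Delta+Z^*+\sqrt p)+o(Q).
$$
The theorem follows because $Z^*=O_P(\sqrt p)$. $\square$

### A.4 Proof of Theorem 3

We have $\tilde\sigma^2=1+O_P(n^{-1/2})$, with a distribution free of $\theta$. We add $|\tilde\sigma^2-1|\le n^{-1/2}\log p$ to our event. Condition (2) and the first identity in (3) hold with $\tilde\sigma$ in place of $\hat\sigma$. Hence so does (12), which reads
$$
\tilde Z_k+e^\top P_ke\le(2-\tilde\sigma^2)\operatorname{tr}(P_kH)+o(Q),\qquad\tilde Z_k=Y_k-k(\tilde\sigma^2-1),
\tag{20}
$$
with equality at $\hat k$. Here $\tilde Z^*=\max_k|\tilde Z_k|=O_P(\sqrt p)$.

Taking $k=p$ gives $\ell/\kappa\le\tilde Z^*+CR+o(Q)$. For general $k$, the bound $e^\top P_ke\ge0$ gives $Y_k\le k|\tilde\sigma^2-1|+CR+o(Q)$. On the event $\{\tilde Z^*\le\Lambda\sqrt p,\ |\tilde\sigma^2-1|\le\Lambda/\sqrt n\}$, a failure of coverage therefore implies (15). Step 2 of Section A.2 proves coverage.

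For the size, (17) holds for every $k$ because $\tilde\sigma^2$ is bounded. Inequality (18) is unchanged, and $\tilde\sigma^2T'=q+o(Q)$ replaces (19). Hence $\ell\le C\Delta+o(Q)$. The equality in (20) and the first bound in (10) give $T\le\tilde Z^*+\kappa\ell+o(Q)$. We conclude as in Section A.3. $\square$

### A.5 Proof of Theorem 4

The columns of $U\Psi^{1/2}/\sqrt n$ have lengths $1+o(1)$ uniformly, almost surely. Normalizing them preserves the column space and changes each $v^\top P_kv$ by a factor $1+o(1)$. In computing the margin, we may therefore take $X=U\Psi^{1/2}/\sqrt n$.

*1. Lower bound.* The eigenvalues of $\Psi$ lie in $[t_0,1/t_0]$. Their limiting distribution is that of
$$
t(\omega)=\frac{1-\rho^2}{1+\rho^2-2\rho\cos\omega},\qquad\omega\sim\mathrm{Uniform}(0,2\pi).
$$
We use the following facts about sample covariance matrices (Silverstein and Choi, 1995; Bai and Silverstein, 1998). Almost surely, $\|G\|$ is bounded and the spectral distribution of $G$ converges to a law $\pi$. Moreover, $\lambda_{\min}(G)$ converges to the left endpoint of the support of $\pi$, which is
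$$
\max_{0<s<t_0}s\Big\{1-c\,\mathbb E\frac{t(\omega)}{t(\omega)-s}\Big\}>0 .
$$
The formula $\mathbb E(a+b\cos\omega)^{-1}=(a^2-b^2)^{-1/2}$ shows that the expectation equals $J(s)$, so the endpoint is $\lambda_-$. Thus (C1) and (C2) hold for large $p$, and (4) gives $\liminf m(X)\ge\max(\lambda_--c,0)$.

*2. An evenly spread direction near the lower edge.* Fix $\delta>0$. Choose a Lipschitz function $\varphi\ge0$ that vanishes above $\lambda_-+\delta$ and has $\int\varphi\,d\pi=1$. Let $\tau_k(X)=\sum_{j\le k}\varphi(X^\top X)_{jj}$. We claim that, almost surely,
$$
\max_k|\tau_k(X)-k|=o(p).
\tag{21}
$$

A Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm. Applying this to $x\mapsto\varphi(x^2)$ and the matrix $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ shows that $\tau_k$ is $C\sqrt p$-Lipschitz in $X$.

Let $\Psi^\circ$ be the circulant matrix with entries $\sum_{l\in\mathbb Z}\rho^{|i-j+lp|}$. Its eigenvalues $t(2\pi j/p)$ lie in $[t_0,1/t_0]$. Also $|\Psi^\circ_{ij}-\Psi_{ij}|\le C\rho^{p-|i-j|}$, so $\|\Psi^\circ-\Psi\|_F=O(1)$, and the same holds for the square roots. With $X^\circ=U(\Psi^\circ)^{1/2}/\sqrt n$, we get $\tau_k(X)-\tau_k(X^\circ)=O(\sqrt p)$ uniformly in $k$.

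By cyclic symmetry, $\mathbb E\tau_k(X^\circ)=(k/p)\,\mathbb E\tau_p(X^\circ)$. Each $\tau_k(X^\circ)$ is $O(1)$-Lipschitz in $U$. By Gaussian concentration and the Borel–Cantelli lemma, all of them eventually lie within $\log p$ of their means. Since $\tau_p(X)/p\to\int\varphi\,d\pi=1$, this proves (21).

Given $X$, draw $w\sim\mathrm N(0,\varphi(G))$. By (21) and Hanson–Wright, some realization in the range of $\varphi(G)$ satisfies $\sum_{j\le k}w_j^2=k+o(p)$ for all $k$. For this realization, $w^\top G^{-1}w\ge\|w\|^2/(\lambda_-+\delta)$. The unit vector $v=XG^{-1}w/(w^\top G^{-1}w)^{1/2}$ then satisfies
$$
v^\top P_kv=\frac{\sum_{j\le k}w_j^2}{w^\top G^{-1}w}\le(\lambda_-+\delta)\frac kp+o(1).
$$
Letting $\delta$ decrease to zero slowly, we obtain unit vectors with $v^\top P_kv\le\lambda_-k/p+o(1)$ uniformly in $k$. They satisfy the hypotheses of Lemma 3 with $m_0=\max(\lambda_--c,0)$. Together with Step 1, this shows $m(X)\to m_0$.

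*3. Conclusion.* The inequality $\lambda_->c$ holds exactly when $1/c>1/s+J(s)$ for some $s\in(0,t_0)$, that is, when $1/c>N(\rho)$. Theorems 1 and 2 now give both regimes. In the first regime, Lemma 3 supplies signals for which, with probability tending to one,
$$
\inf_{\gamma\in\mathcal S}\frac{\ell}{R}\ge\frac{1-c}{\lambda_--c}-o(1).
$$
This proves the remaining claim about $L$. $\square$
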